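\documentclass[twoside]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\ind}{\mathbb I}
\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\large\bf\noindent Existence and Termination of Optimal Sequential Multiple Hypothesis Tests with Control Variables}

\vspace{8mm}
{\small
An experimenter has to choose among $k$ simple hypotheses, sets a control variable before each observation, and may stop at any stage. The average sample number under $H_1$ is to be minimized subject to bounds on the error probabilities. Novikov proved that a strategy obeying the Bellman equation is optimal at its own error levels, provided that it terminates under every hypothesis. We show that an optimal procedure exists for arbitrary prescribed levels and characterize all of them without this proviso. We then study when the proviso holds. Without control, the optimal tests terminate at all levels if and only if $H_1$ is a Kullback--Leibler nearest neighbour of every other hypothesis. With control, we obtain criteria that are sharp apart from boundary cases, for three hypotheses, and for any $k$ if one control is the most informative against all alternatives. For normal regression the answer is complete. In particular, with a scalar parameter and $k\ge4$, no strategy satisfies the assumptions of the earlier theorem.

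\smallskip\noindent{\sl Keywords:} sequential analysis, multiple hypotheses, control variable, optimal stopping, closed test, turnpike property

\smallskip\noindent{\sl AMS Subject Classification:} 62L10, 62L05, 62L15, 60G40, 93E20
}

\section{INTRODUCTION. PROBLEM SET-UP.}

Consider an experiment carried out in stages. At stage $n$ a control $X_n\in\X$ is selected and a response $Y_n$ is observed. Under the hypothesis $H_i$, $i=1,\dots,k$, the response has, given the past, the density $f_i(\cdot|X_n)$ with respect to a $\sigma$-finite measure $\mu$. We assume throughout:
\begin{description}
\item[(A)] $\X$ is a compact metric space, the $f_i$ are jointly measurable, $x\mapsto f_i(\cdot|x)$ is continuous in $L^1(\mu)$, and any two hypotheses give different distributions under at least one control.
\end{description}
Let $\F_n$ be generated by the first $n$ stages and an independent uniform variable, used for randomization. A {\em procedure} $\delta$ consists of $\F_{n-1}$-measurable controls $X_n$, a stopping time $1\le\tau\le\infty$, and an $\F_\tau$-measurable decision $d\in\{1,\dots,k\}$. Its characteristics are
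$$
N(\delta)=E_1\tau,\qquad \alpha_{ij}(\delta)=P_i(\tau<\infty,\,d=j),\qquad \beta_i(\delta)=\sum_{j\ne i}\alpha_{ij}(\delta).
$$
It {\em terminates under} $H_i$ if $P_i(\tau<\infty)=1$. It is {\em closed} if it terminates under every hypothesis, and {\em truncated} if $\tau$ is bounded. Novikov \cite{N} posed the following problems, with given levels $\alpha_{ij},\beta_i\in(0,1)$.
\begin{description}
\item[Problem I.] Find the least $N(\delta)$ when $\alpha_{ij}(\delta)\le\alpha_{ij}$ for all $i\ne j$.
\item[Problem II.] Find the least $N(\delta)$ when $\beta_i(\delta)\le\beta_i$ for all $i$.
\end{description}

The main result of \cite{N} (Theorems 6, 8 and 9 there) is conditional. If a procedure obeys the Bellman equation for some positive Lagrange multipliers, {\em and is closed}, then it is optimal among closed procedures whose error probabilities do not exceed its own. Whether such a procedure exists is left open, as is whether given levels can be treated in this way. In the earlier paper \cite{N2} on two hypotheses the required termination is proved. In \cite{N} it is assumed.

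For experiments without control, the Bellman characterization is given in \cite{N1}. Lagrange duality for sequential tests is developed in \cite{MF,FZ} and, for several hypotheses, in \cite{FZP}. Proposition 3.1 of \cite{N3} yields termination under the distributions at which sampling is charged, which here means under $H_1$ only. The theory of controlled experiments begun by Chernoff \cite{Ch}, and continued in \cite{Ke,LL,NJ,NAV}, is mainly asymptotic and charges sampling under all hypotheses. We know of no earlier result that decides whether the exact solutions of Problems I and II are closed when $k\ge3$.

In Section \ref{s2}, we prove that solutions and multipliers exist for all levels. In Section \ref{s3}, we remove closedness from the Bellman characterization. These two sections use standard methods.

Section \ref{s4} contains the main results, the termination criteria of Theorems \ref{t3} and \ref{t4}. Their proofs require following the exactly optimal control under a hypothesis other than the one at which sampling is charged.

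In Section \ref{s5}, we return to Problems I and II. Section \ref{s6} gives examples and lists the cases that remain open.

\section{REDUCTION TO A PROBLEM WITHOUT CONSTRAINTS}\label{s2}

For $\lambda=(\lambda_{ij})_{i\ne j}\ge0$ let
$$
L_\lambda(\delta)=N(\delta)+\sum_{i\ne j}\lambda_{ij}\alpha_{ij}(\delta).
$$
We call $\delta$ {\em $\lambda$-optimal} if it minimizes $L_\lambda$ over all procedures.

\subsection{Truncation and Compactness}

\begin{lemma}\label{l1}
Let $N(\delta)<\infty$, $\varepsilon>0$ and $m\ge1$. There is a truncated $\delta'$ which acts as $\delta$ through stage $m$ and satisfies $N(\delta')\le N(\delta)+\varepsilon$ and $\alpha_{ij}(\delta')\le\alpha_{ij}(\delta)+\varepsilon$, $i\ne j$.
\end{lemma}
\begin{proof}
By (A) and the law of large numbers, some test with a fixed number $r$ of observations has all error probabilities below $\varepsilon$. Follow $\delta$ for $n>m$ stages and, if $\tau>n$, apply this test to new observations. This adds at most $\varepsilon$ to each $\alpha_{ij}$ and at most $rP_1(\tau>n)$ to $N$. Take $n$ large.
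\end{proof}

Put $f_i^n=\prod_{t\le n}f_i(Y_t|X_t)$ and $f^n=(f^n_1,\dots,f^n_k)$, with $f^0=\one=(1,\dots,1)$. For a continuous function $h$ on $\mathbb R_+^k$, homogeneous of degree one, define
$$
T_xh(z)=\int h\big(z_1f_1(y|x),\dots,z_kf_k(y|x)\big)\,d\mu(y).
$$
This is continuous in $(z,x)$. For Lipschitz $h$ this follows from (A), and any $h$ is within $\varepsilon\sum z_i$ of a Lipschitz one.

Let $\bar P=k^{-1}\sum_iP_i$ and $p_n=kf^n/\sum_if_i^n$. Then $p_n^i=dP_i/d\bar P$ on $\F_n$, and
\begin{equation}\label{trans}
\bar E[h(p_{n+1})\mid\F_n]=T_{X_{n+1}}h(p_n).
\end{equation}
The next lemma is a form of the compactness of the space of policies \cite{Sch}.

\begin{lemma}\label{l2}
For every sequence of procedures there are a subsequence and a procedure $\delta$ such that each of the characteristics $E_i\tau$, $\alpha_{ij}$ of $\delta$ is at most the corresponding lower limit along the subsequence.
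\end{lemma}
\begin{proof}
Record a procedure by the pairs $(p_n,A_n)$, $n\ge0$, where $A_n=X_{n+1}$ for $n<\tau$, and the pair is frozen at $(p_\tau,d)$ for $n\ge\tau$. Here $A_n$ lies in the disjoint union of $\X$ and $\{1,\dots,k\}$, so the record lies in a compact metrizable space.

Under $\bar P$ we have $p_0=\one$ and $A_0\in\X$, the record is constant once $A_n\notin\X$, and
$$
\bar E\big[\psi\cdot(h(p_{n+1})-T_{A_n}h(p_n));\,A_n\in\X\big]=0
$$
for all $h$ as above and all continuous $\psi=\psi(p_0,A_0,\dots,p_n,A_n)$. These properties pass to weak limits. Conversely, any law having them is the law of a procedure: draw $A_n$ from its conditional distribution given $(p_0,A_0,\dots,p_n)$. So the laws form a compact set. Finally,
$$
E_i\tau=\sum_{n\ge0}\bar E[p_n^i;A_n\in\X],\qquad \alpha_{ij}=\sum_{n\ge1}\bar E[p_n^i;A_{n-1}\in\X,A_n=j]
$$
are sums of non-negative continuous functions of the law, and hence are lower semicontinuous.
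\end{proof}

\subsection{Existence of Solutions and Multipliers}

\begin{theorem}\label{t1}
Fix any levels in Problem I, and let $N^*$ be its value.

(a) A solution exists, and
$$
N^*=\max_{\lambda\ge0}\Big\{\inf_\delta L_\lambda(\delta)-\sum\lambda_{ij}\alpha_{ij}\Big\}.
$$

(b) Let $\lambda$ be any maximizer. A procedure $\delta$ is a solution if and only if it meets the constraints, is $\lambda$-optimal, and has $\alpha_{ij}(\delta)=\alpha_{ij}$ whenever $\lambda_{ij}>0$.

(c) The infimum of $N$ over truncated procedures meeting the constraints is also $N^*$. Hence so is the infimum over closed ones.

The same holds for Problem II, with $\lambda_{ij}=\lambda_i$ and with the constraints on $\beta_i$ in place of those on $\alpha_{ij}$.
\end{theorem}
\begin{proof}
Some fixed-sample test $\delta_0$ meets all constraints strictly. Lemma \ref{l2}, applied to a minimizing sequence, gives a solution. The vectors $(N(\delta),(\alpha_{ij}(\delta)))$ with $N(\delta)<\infty$ form a convex set, since procedures can be mixed. The formula in (a) is therefore Lagrange duality under Slater's condition \cite[Section 8.6]{Lu}.

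If $\delta$ meets the constraints, then
$$
N(\delta)\ge L_\lambda(\delta)-\sum\lambda_{ij}\alpha_{ij}\ge N^*,
$$
and (b) lists the conditions for equality.

For (c), mix a solution with $\delta_0$, giving $\delta_0$ a small weight. The constraints become strict, and Lemma \ref{l1} applies.
\end{proof}

\begin{remark}\label{r1}
The proof also applies if only some of the constraints are imposed, and if a fixed non-negative combination of error probabilities is added to $N$.
\end{remark}

\section{OPTIMAL CONTROL AND STOPPING AMONG ALL PROCEDURES}\label{s3}

For $z\in\mathbb R_+^k$ let $g_j(z)=\sum_{i\ne j}\lambda_{ij}z_i$ and $g=\min_jg_j$. Define
$$
\rho_0=g,\qquad \rho_{n+1}(z)=\min\{g(z),\,z_1+\min_xT_x\rho_n(z)\}.
$$
By induction, these functions are non-negative, continuous, concave, homogeneous and non-decreasing in $z$, and they decrease with $n$. Their limit $\rho$ is concave and upper semicontinuous on a polyhedron, and so is continuous \cite[Theorems 10.2, 20.5]{Ro}. Monotone convergence and an interchange of infima give
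$$
\rho(z)=\min\{g(z),z_1+R(z)\},\qquad R(z)=\min_xT_x\rho(z).
$$
The functions $l_n,V_n,R_n$ of \cite{N} are $g(f^n),\rho(f^n),R(f^n)$.

\begin{theorem}\label{t2}
For every $\lambda\ge0$, $\min_\delta L_\lambda(\delta)=1+R(\one)$. A procedure, closed or not, is $\lambda$-optimal if and only if, almost surely under every $P_i$,
\begin{align*}
T_{X_{n+1}}\rho(f^n)&=R(f^n)&&\text{on }\{\tau>n\},\ n\ge0,\\
f_1^n+R(f^n)&=\rho(f^n)&&\text{on }\{\tau>n\},\ n\ge1,\\
g_d(f^n)&=\rho(f^n)&&\text{on }\{\tau=n\},\ n\ge1.
\end{align*}
\end{theorem}
\begin{proof}
Let $D_0=T_{X_1}\rho(\one)-R(\one)$ and, for $n\ge1$,
$$
D_n=\ind_{\{\tau>n\}}\big(p_n^1+T_{X_{n+1}}\rho(p_n)-\rho(p_n)\big)+\ind_{\{\tau=n\}}\big(g_d(p_n)-\rho(p_n)\big).
$$
These variables are non-negative, and the stated conditions say that all of them vanish. A measurable choice of minimizing controls gives a procedure for which they do. So it suffices to prove that, for every $\delta$,
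\begin{equation}\label{regret}
L_\lambda(\delta)=1+R(\one)+\sum_{n\ge0}\bar ED_n.
\end{equation}
Induction on $n\ge1$, using (\ref{trans}), gives
$$
\bar E\Big[\sum_{m<\tau\wedge n}p_m^1+g_d(p_\tau)\ind_{\{\tau<n\}}+\rho(p_n)\ind_{\{\tau\ge n\}}\Big]=1+R(\one)+\sum_{m<n}\bar ED_m.
$$
This proves (\ref{regret}) for truncated procedures. Dropping the term with $\rho$ and letting $n\to\infty$ proves ``$\le$'' for all procedures.

For ``$\ge$'' we may assume $N(\delta)<\infty$. The procedure $\delta'$ of Lemma \ref{l1} has the same $D_n$ as $\delta$ for $n<m$. Thus
$$
L_\lambda(\delta)+\varepsilon\Big(1+\sum\lambda_{ij}\Big)\ge L_\lambda(\delta')\ge1+R(\one)+\sum_{n<m}\bar ED_n.
$$
Let $\varepsilon\to0$ and $m\to\infty$.
\end{proof}

\section{LIKELIHOOD RATIOS AND TERMINATION}\label{s4}

From now on $k\ge3$, and we impose the conditions of Chernoff \cite{Ch}:
\begin{description}
\item[(B)] $\X$ is finite. Under each control the $k$ distributions are distinct and mutually absolutely continuous, and their log-likelihood ratios have finite second moments under every hypothesis.
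\end{description}
Let $\xi_x=(\xi_x^2,\dots,\xi_x^k)$, where $\xi_x^j=\log(f_j(Y|x)/f_1(Y|x))$ and $Y$ is a response to $x$. Put
$$
I_x(i,j)=E_i\log\frac{f_i(Y|x)}{f_j(Y|x)},\qquad \Delta_x(i,j)=I_x(i,1)-I_x(i,j)=E_i\xi_x^j.
$$
As in \cite{Ke,LL}, we view the log-likelihood ratios as a controlled random walk. By a {\em walk} we mean a process $S_n$ in $\mathbb R^{k-1}$, with any starting point and any adapted controls, whose $n$th increment is $\xi_{X_n}$ evaluated at $Y_n$. We write $|\cdot|$ for the maximum norm and $Q_xh(s)=E_1h(s+\xi_x)$.

Let $V(s)=\rho(1,e^{s_2},\dots,e^{s_k})$, and define $G$ from $g$ and $G_l$ from $g_l$ in the same way. Then
\begin{equation}\label{bell}
V(s)=\min\{G(s),1+\min_xQ_xV(s)\}=\inf E_1[\tau+G(S_\tau)].
\end{equation}
The infimum is over walks from $s$ and stopping times $\tau\ge0$ with $E_1\tau<\infty$. The second equality is Theorem \ref{t2} for the multipliers $\lambda_{ij}e^{s_i}$, where $s_1=0$: rescaling the multipliers amounts to moving the starting point.

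A walk is {\em greedy} if $X_{n+1}$ always minimizes $Q_xV(S_n)$. By Theorem \ref{t2}, a $\lambda$-optimal procedure is a greedy walk from $0$ which can stop only in
$$
\Gamma=\{s:V(s)=G(s)\}.
$$
We continue the walk greedily after $\tau$.

Three elementary facts will be used repeatedly. Estimates that are uniform over walks also hold conditionally on $\F_n$.
\begin{description}
\item[(F1)] For all $n$ and $\gamma>0$ there is $\gamma'>0$, the same for all walks, such that $P_1(\mathcal E)\ge\gamma$ implies $P_i(\mathcal E)\ge\gamma'$ for $\mathcal E\in\F_n$. Indeed, $P_i(\mathcal E)\ge e^{-K}(\gamma-P_1(S_n^i-S_0^i<-K))$, and Markov's inequality applies.
\item[(F2)] Let $M$ be a martingale with $M_0=0$ and increments of variance at most $\sigma^2$, and let $\varepsilon>0$. Then $|M_t|\le\varepsilon t+K$ for all $t$, with probability tending to one as $K\to\infty$, uniformly in $M$. Indeed, Kolmogorov's inequality bounds the probability of failure by $\sum_m2^{m+1}\sigma^2/(\varepsilon2^m+K)^2$.
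\item[(F3)] An event $\mathcal E$ is null if, almost surely on $\mathcal E$, $\liminf_n P(\mathcal E|\F_n)<1$. This is L\'evy's zero--one law.
\end{description}

\subsection{The Stopping Region}

\begin{lemma}\label{l3}
There is a constant $C$, not depending on $\lambda$, such that $V$ is $C$-Lipschitz and
\begin{equation}\label{stop}
V(s)=G_l(s)\quad\Longrightarrow\quad\sum_{m\ne1,l}\lambda_{ml}e^{s_m}\le C.
\end{equation}
In particular, $V$ is bounded on $\Gamma$. If $\Lambda=\min\{\lambda_{ml}:m\ge2,\ l\ne m\}$ is positive, then a point of $\Gamma$ has at most one coordinate above $\log(C/\Lambda)$.
\end{lemma}
\begin{proof}
Use one fixed control until all coordinates are at least $1$ below their initial values. Since $E_1\exp(\xi_x^j/2)<1$, this time has a geometric tail under $P_1$. Let $t_0$ be its mean, and $C=2t_0$. As $G$ is non-decreasing, (\ref{bell}) gives
$$
V(s)\le t_0+V(s-\one).
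$$
If $V(s)=G_l(s)$ and $\Sigma$ is the sum in (\ref{stop}), then $\lambda_{1l}+\Sigma\le t_0+\lambda_{1l}+\Sigma/e$, where $\lambda_{11}=0$. So $\Sigma\le C$.

For $h>0$, concavity of $\rho$ gives
$$
V(s+h\one)-V(s)\le\frac{e^h-1}{1-e^{-1}}\big(V(s)-V(s-\one)\big)\le C(e^h-1).
$$
Subdividing $h$ improves the bound to $Ch$. Since $V$ is non-decreasing, it is $C$-Lipschitz.
\end{proof}

\begin{lemma}\label{l4}
Let $i\ne1$. For a $\lambda$-optimal procedure, $P_i$-almost surely on $\{\tau=\infty\}$,
$$
V(S_n)\to\infty,\qquad \operatorname{dist}(S_n,\Gamma)\to\infty,\qquad\max_{j\ne1,i}S_n^j\to\infty.
$$
\end{lemma}
\begin{proof}
By Theorem \ref{t2}, $V(S_{n\wedge\tau})+n\wedge\tau$, $n\ge1$, is a $P_1$-martingale. Let $m$ be a positive integer. On $\{\tau>n,\,V(S_n)\le m\}$, Markov's inequality gives $P_1(\tau\le n+2m|\F_n)\ge1/2$. By (F1), $P_i(\tau<\infty|\F_n)$ is bounded away from zero there, uniformly in $n$. By (F3), the event that $\tau=\infty$ and $V(S_n)\le m$ infinitely often is null. The other two limits follow from Lemma \ref{l3} and from $V\le G_i$.
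\end{proof}

The next lemma allows several coordinates to have zero drift at once.

\begin{lemma}\label{l5}
Let $i\ne1$. If a walk uses only controls $x$ with $\Delta_x(i,j)\le0$ for all $j\ne1,i$, then $P_i(\max_{j\ne1,i}S^j_n\to\infty)=0$.
\end{lemma}
\begin{proof}
Discard the coordinate $i$. Let $\xi=\xi_x$ for one of these controls, and let $\sigma^2=\max_xE_i|\xi_x|^2$. For $r>0$ and a probability vector $\pi$, put
$$
\tilde\xi^j=\max(\xi^j,-r),\qquad\eta=\log\sum_j\pi_je^{\tilde\xi^j/r}.
$$
Hoeffding's lemma gives $\eta\le\pi\cdot\tilde\xi/r+|\xi|^2/(2r^2)$. Also $\tilde\xi^j\le\xi^j+|\xi|^2/(4r)$. Hence
$$
r\eta\le\pi\cdot\xi+|\xi|^2/r,\qquad E_i\eta\le\sigma^2/r^2.
$$
Since $E_1\pi\cdot\xi<0$, we have $P_i(\pi\cdot\xi<0)>0$. So $E_i[((\pi\cdot\xi+|\xi|^2/r)^-)^2]$, which is continuous in $\pi$, increases with $r$ to a positive limit. By compactness there are $c,r_0>0$ such that $E_i(\eta^-)^2\ge c/r^2$ for all $r\ge r_0$, all $\pi$ and all the controls concerned. Put $K=2\sigma^2/c$. The inequality $e^{-y}\ge1-y+(y^-)^2/2$ then gives $E_ie^{-K\eta}\ge1$.

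Suppose $\max_jS_0^j>0$ and take $r=\max(r_0,\max_jS_0^j)$. Let $\tilde S\ge S$ start at $S_0$ and have the truncated increments. Stop the process
$$
\Phi_n=\Big(\sum_je^{\tilde S_n^j/r}\Big)^{-K}
$$
when $\max_j\tilde S^j_n\le0$. By the preceding paragraph it is a submartingale. It is at most $e^K$, and $\Phi_0\ge(ke)^{-K}$. It tends to zero on the event that $\max_jS_n^j$ stays positive and tends to infinity. So that event has probability at most $1-(ke^2)^{-K}$, whatever the starting point.

By (F3), for each $m$ the event that $\max_jS_n^j$ is positive for all $n\ge m$ and tends to infinity is null. Take the union over $m$.
\end{proof}

\subsection{Optimal Control Far from the Stopping Region}

Let $\mathcal U$ be the set of non-decreasing $C$-Lipschitz functions $U$ on $\mathbb R^{k-1}$ with $U(0)=0$. It is compact and metrizable under locally uniform convergence. Write
$$
U_h=U(h+\cdot)-U(h),\qquad A(U)=\operatorname*{arg\,min}_xQ_xU(0).
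$$
With the same notation for shifts, $V_s\in\mathcal U$ for all $s$ and $\lambda$, and $A(V_s)$ is the set of greedy controls at $s$.

Fix a control $a$, a number $B\ge0$, and a non-empty set $J\subset\{2,\dots,k\}$ such that
$$
I_a(1,j)>I_x(1,j)\qquad\text{for all }j\in J,\ x\ne a.
$$
Let $\mathcal S=\mathcal S(a,J,B)$ consist of those $U\in\mathcal U$ for which $U=1+\min_xQ_xU$ everywhere, and $|U(h)-U(h')|\le B$ whenever $h_j=h_j'$ for all $j\in J$. This class is invariant under $U\mapsto U_h$.

An {\em $a$-free run} for $U$ is a walk from $0$ with a stopping time $\nu$ such that $X_{t+1}\in A(U_{S_t})\setminus\{a\}$ for all $t<\nu$.

\begin{lemma}\label{l6}
(a) There is $B_1$ such that $E_i\nu\le B_1$ for all $i$, all $U\in\mathcal S$ and all $a$-free runs for $U$.

(b) $U_h=U$ for all $U\in\mathcal S$ and all $h$ in the support of $\xi_a$.
\end{lemma}
\begin{proof}
(a) Let $m=-E_1\xi_a$, a vector with positive coordinates. Iterating $U\le1+Q_aU$ gives $Q_a^nU(0)\ge-n$. By the Lipschitz property, $U(-nm)\ge-n-c_1\sqrt n$. By monotonicity,
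$$
U(-tm)\ge-t-c_2(1+\sqrt t)\qquad\text{for all real }t\ge0.
$$
Here and below the constants do not depend on $U$ or on the run.

Choose $\eta\in(0,1)$ with $I_x(1,j)\le(1-\eta)m_j$ for $j\in J$, $x\ne a$. Take an $a$-free run with bounded $\nu$, and let $M$ be the $P_1$-martingale part of $S$. In the coordinates $J$, $S_\nu-M_\nu\ge-(1-\eta)\nu m$. Therefore
$$
U(S_\nu)\ge U(-(1-\eta)\nu m)-B-C|M_\nu|.
$$
Now $E_1[\nu+U(S_\nu)]=0$ by the equation for $U$, and $E_1|M_\nu|\le c_3\sqrt{E_1\nu}$. It follows that
$$
\eta E_1\nu\le c_4\big(1+\sqrt{E_1\nu}\big).
$$
So $E_1\nu\le n_0$ for a fixed integer $n_0$. By truncation this holds for all runs.

The remainder of a run after $t$ steps is an $a$-free run for $U_{S_t}\in\mathcal S$. It ends within $2n_0$ steps with conditional $P_1$-probability at least $1/2$. By (F1), the conditional $P_i$-probability is at least a fixed $\gamma'>0$. Hence $E_i\nu\le2n_0/\gamma'$.

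(b) The function $\varphi=1+Q_aU-U$ is non-negative and bounded. The operators $Q_x$ commute, and $Q_xU\ge U-1$ everywhere. So, for $x\in A(U_h)$,
\begin{equation}\label{comm}
Q_x\varphi(h)=1+Q_aQ_xU(h)-(U(h)-1)\ge\varphi(h).
\end{equation}
Use controls from $A(U_{S_t})$ until the first time $\nu$ at which $\varphi(S_\nu)=0$. This run is $a$-free, so $\nu<\infty$ almost surely. By (\ref{comm}), $\varphi(0)\le E_1\varphi(S_\nu)=0$. Applying this to all shifts of $U$ gives $\varphi\equiv0$.

For each $h'$, the bounded continuous function $U(\cdot+h')-U(\cdot)$ is therefore invariant under $Q_a$. By the Choquet--Deny theorem \cite{CD}, such a function has every point $h$ of the support of $\xi_a$ as a period. Thus $U(h+h')-U(h)=U(h')$.
\end{proof}

Call a control $a$ {\em aperiodic} if the support of $\xi_a$ generates a dense subgroup of $\mathbb R^{k-1}$. The next lemma says that, while $V_{S_t}$ is near $\mathcal S$, a greedy walk moves as if it used only $a$, under any hypothesis.

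\begin{lemma}\label{l7}
Fix $i$ and $\varepsilon>0$. There is an open set $\mathcal N\subset\mathcal U$ containing $\mathcal S$ with the following property. For each $\gamma>0$ there is $K$ such that, for every $\lambda$ and every greedy walk, with $P_i$-probability at least $1-\gamma$,
\begin{equation}\label{turn}
|S_t-S_{t'}-(t-t')E_i\xi_a|\le\varepsilon t+K
\end{equation}
simultaneously for all $t'\le t$ such that $V_{S_m}\in\mathcal N$ for $t'<m<t$. If $a$ is aperiodic, we can also arrange that $A(U)=\{a\}$ for $U\in\mathcal N$.
\end{lemma}
\begin{proof}
Define on $\mathcal U$ the functions $F_0=0$ and
$$
F_n(U)=\max_{x\in A(U)}\big\{\ind_{\{x\ne a\}}+E_iF_{n-1}(U_{\xi_x})\big\}.
$$
For a greedy walk from $s$, the $P_i$-expected number of controls other than $a$ in $n$ steps is at most $F_n(V_s)$. The sets $\{U:x\in A(U)\}$ are closed and $(U,h)\mapsto U_h$ is continuous. By induction and Fatou's lemma, $F_n$ is upper semicontinuous.

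Define $\tilde F_n$ by the same recursion with $A(U)\setminus\{a\}$ in place of $A(U)$, an empty maximum being $0$. It increases with $n$ and is the expected length of an $a$-free run. For $U\in\mathcal S$, the term $x=a$ in $F_n(U)$ equals $F_{n-1}(U)$, by Lemma \ref{l6}(b). Induction gives $F_n\le\tilde F_n\le B_1$ on $\mathcal S$.

Let $c=2\max_x|E_i\xi_x|$, choose $n$ with $c(B_1+2)/n\le\varepsilon/2$, and put $\mathcal N=\{F_n<B_1+1\}$.

Cover the times $m$ with $V_{S_m}\in\mathcal N$ by disjoint blocks of $n$ consecutive times, starting each block at the first such time not yet covered. Let $Z_l\le n$ count the times $m$ in the $l$th block with $X_{m+1}\ne a$, and let $Z_l=0$ if there is no such block. Given the past at the start of the block, $Z_l$ has mean at most $B_1+1$. Let $M$ be the $P_i$-martingale part of $S$. By (F2), for a suitable $K'$ and with probability at least $1-\gamma$,
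$$
Z_1+\dots+Z_l\le(B_1+2)l+K',\qquad|M_t|\le\varepsilon t/4+K'\qquad\text{for all }l,t.
$$
At most $t/n+1$ blocks start before $t$. So the left side of (\ref{turn}) is at most
$$
c\big((B_1+2)(t/n+1)+K'+1\big)+\varepsilon t/2+2K',
$$
which proves (\ref{turn}).

If $a$ is aperiodic and $U\in\mathcal S$, the closed group $\{h:U_h=U\}$ is the whole space. A control $x\ne a$ in $A(U)$ would then give an infinite $a$-free run. So $F_1=0$ on $\mathcal S$, and we intersect $\mathcal N$ with the open set $\{F_1<1\}$.
\end{proof}

\subsection{Any Number of Hypotheses}

Call a control $a$ {\em dominant} if $I_a(1,j)>I_x(1,j)$ for all $j\ne1$ and $x\ne a$. Recall $\Lambda$ from Lemma \ref{l3}.

\begin{theorem}\label{t3}
Fix $i\ne1$, and let $j$ range over the indices other than $1$ and $i$.

(a) Suppose that one of the following holds:
\begin{itemize}
\item $\Delta_x(i,j)\le0$ for all $x$ and $j$;
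\item there is a dominant control $a$, and $\Delta_a(i,j)<0$ for all $j$;
\item there is an aperiodic dominant control $a$, and $\Delta_a(i,j)\le0$ for all $j$.
\end{itemize}
Then, for every $\lambda\ge0$, every $\lambda$-optimal procedure terminates under $H_i$.

(b) Suppose that there is a probability vector $\pi=(\pi_j)$ such that
$$
\sum_j\pi_j\Delta_x(i,j)>0
$$
either for all controls $x$, or for a dominant control $x=a$. Then $P_i(\tau=\infty)\to1$ as $\Lambda\to\infty$, uniformly over $\lambda$ and over $\lambda$-optimal procedures.

(c) If, in addition, $\min(\xi_x^i,\pi\cdot\xi_x)$ is essentially unbounded above for every $x$, then no $\lambda$-optimal procedure with $\Lambda>0$ terminates under $H_i$.
\end{theorem}
\begin{proof}
When $a$ is dominant, apply Lemma \ref{l7} with $J=\{2,\dots,k\}$ and $B=0$. For each $\varepsilon$ there is $r$, not depending on $\lambda$, such that
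\begin{equation}\label{deep}
\operatorname{dist}(s,\Gamma)\ge r\quad\Longrightarrow\quad V_s\in\mathcal N.
\end{equation}
Otherwise there would be pairs $(\lambda,s)$ with $\operatorname{dist}(s,\Gamma)\to\infty$ and $V_s\to U\notin\mathcal N$. But (\ref{bell}) and dominated convergence give $U=1+\min_xQ_xU$, so $U\in\mathcal S\subset\mathcal N$.

(a) The first case follows from Lemmas \ref{l4} and \ref{l5}. In the other cases, by Lemma \ref{l4}, it suffices to show that the events
$$
\mathcal E_m=\{\operatorname{dist}(S_n,\Gamma)\ge r\text{ for all }n\ge m,\ \max_jS_n^j\to\infty\}
$$
are null.

In the second case take $\varepsilon<\min_j|\Delta_a(i,j)|$, and apply Lemma \ref{l7} from a time $n\ge m$ with $\gamma=1/2$. If the walk stays at distance at least $r$ from $\Gamma$, then (\ref{turn}) forces $\max_jS^j_t\to-\infty$. So $P_i(\mathcal E_m|\F_n)\le1/2$, and (F3) applies.

In the third case only $a$ is used after time $m$ on $\mathcal E_m$. Apply Lemma \ref{l5} to the walk from $S_m$ that always uses $a$ and shares our observations for as long as we use $a$.

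(b), (c) We claim that for each $\gamma>0$ there is $K_1$, not depending on $\lambda$, such that a greedy walk with
\begin{equation}\label{esc}
\min(S_0^i,\pi\cdot S_0)>\log(C/\Lambda)+K_1
\end{equation}
never meets $\Gamma$, with $P_i$-probability at least $1-\gamma$. By Lemma \ref{l3}, $\min(s_i,\pi\cdot s)\le\log(C/\Lambda)$ on $\Gamma$.

Suppose first that the inequality in (b) holds for all controls. Then $S^i$ and $\pi\cdot S$ have $P_i$-drifts bounded below by a positive constant, and (F2) proves the claim.

In the dominant case take $\varepsilon$ smaller than both $E_i\xi_a^i$ and $E_i\pi\cdot\xi_a$, and let $K_1=K+r$. On the event of Lemma \ref{l7}, induction on $t$, using (\ref{deep}) and (\ref{turn}) with $t'=0$, gives $\min(S_t^i,\pi\cdot S_t)>\log(C/\Lambda)+r$ for all $t$. This proves the claim.

For large $\Lambda$, the point $0$ satisfies (\ref{esc}), which gives (b). Under the assumption of (c), $S_1$ satisfies it with positive probability for any $\Lambda>0$.
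\end{proof}

\subsection{Three Hypotheses}

Let $k=3$. Suppose that $I_x(1,2)$ has a unique maximizer $a$, and $I_x(1,3)$ a unique maximizer $b$. Denote the maxima by $I_2^*$ and $I_3^*$, and put
\begin{equation}\label{kappa}
\kappa_2=\max\Big\{\Delta_b(2,3),\ \Delta_a(2,3)-\frac{I_3^*}{I_2^*}\,I_a(2,1)\Big\}.
\end{equation}
Define $\kappa_3$ by interchanging $2$ with $3$ and $a$ with $b$.

\begin{theorem}\label{t4}
(a) Let $\kappa_2<0$, or let $\kappa_2=0$ with $a$ and $b$ aperiodic. Then, for every $\lambda\ge0$, every $\lambda$-optimal procedure terminates under $H_2$.

(b) Let $\kappa_2>0$, all $\lambda_{ij}>0$, and $\gamma>0$. There is $K_1$ such that, whenever $s_1=0$ and $K_1\le s_2/I_2^*\le s_3/I_3^*-K_1$, every procedure optimal for the multipliers $\lambda_{ij}e^{s_i}$ has $P_2(\tau=\infty)\ge1-\gamma$.

(c) If $\kappa_2>0$ and every $\xi_x$ has support $\mathbb R^2$, then no $\lambda$-optimal procedure with all $\lambda_{ij}>0$ terminates under $H_2$.

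The symmetric statements hold for $H_3$ and $\kappa_3$.
\end{theorem}
\begin{proof}
Part (c) follows from (b), since $S_1$ falls in the region of (b) with positive probability. If $a=b$, then $a$ is dominant and $\kappa_2=\Delta_a(2,3)$, so Theorem \ref{t3} and its proof apply. Let $a\ne b$.

If $\lambda_{23}\lambda_{32}=0$ or $\lambda_{21}=\lambda_{31}=0$, then $G$ is bounded, and Lemma \ref{l4} gives (a). So we may assume that, for some $c,c'>0$,
\begin{equation}\label{Gb}
c\min(e^{s_2},e^{s_3})\le G(s)\le c'\big(1+\min(e^{s_2},e^{s_3})\big).
\end{equation}
In this proof constants may depend on $\lambda$. We use the linear functions
$$
u(s)=s_2/I_2^*,\qquad v(s)=s_3/I_3^*,\qquad w=v-u,
$$
and write $u_n=u(S_n)$, and so on. Under $P_2$, $u$ has positive drift for every control. The two entries of (\ref{kappa}), divided by $I_3^*$, are the $P_2$-drifts of $v$ under $b$ and of $w$ under $a$.

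\smallskip
{\em Step 1. There is a constant $B$ such that}
\begin{equation}\label{fluid}
|V-\min(u,v)^+|\le B.
\end{equation}
Under $P_1$ and the control $a$, $u$ has drift $-1$. The mean overshoot of a random walk with positive drift and finite variance is bounded uniformly in the level \cite{Lo}. So, by Wald's identity, sampling with $a$ until $u\le0$ takes mean time at most $u^++\text{const}$. At that time $G\le2c'$. The same holds for $b$ and $v$. With (\ref{bell}), this gives the upper bound on $V$.

For the lower bound, take any walk and form the $P_1$-martingale
$$
M_n=\sum_{t\le n}\big[\ind_{\{X_t=a\}}(u_t-u_{t-1}+1)+\ind_{\{X_t=b\}}(v_t-v_{t-1}+1)\big].
$$
The increment of $M_n-(u_n-u_0+n)$ is zero under $a$ and has negative mean under every other control. Realize the observations as independent i.i.d.\ sequences, one for each control, read in order. The supremum of this process is then at most a finite sum of suprema of random walks with negative mean and finite variance. Such suprema are integrable \cite{KW}. The same argument applies to $v$. Thus, for a variable $W$ whose mean is bounded uniformly over walks,
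$$
n+\min(u_n,v_n)\ge\min(u_0,v_0)+M_n-W\qquad\text{for all }n.
$$
We have $E_1M_\tau=0$ when $E_1\tau<\infty$, and $G\ge\min(u,v)-\text{const}$ by (\ref{Gb}). Now (\ref{bell}) and $V\ge0$ give (\ref{fluid}).

By (\ref{Gb}) and (\ref{fluid}), there is $r_0>0$ such that $\{\min(u,v)\ge r_0\}$ does not meet $\Gamma$. Put
$$
\Omega_a=\{u\ge r,\ w\ge r\},\qquad\Omega_b=\{v\ge r,\ w\le-r\}.
$$
Any limit $U$ of $V_s$ as $u(s),w(s)\to\infty$ satisfies $U=1+\min_xQ_xU$ and $|U-u|\le2B$. So it lies in $\mathcal S(a,\{2\},4B)$. By compactness, for any $\varepsilon$ and all large $r\ge r_0$, the conclusions of Lemma \ref{l7} hold in $\Omega_a$ with the control $a$. Likewise they hold in $\Omega_b$ with the control $b$. After rescaling $\varepsilon$ and $K$, we use (\ref{turn}) for each of $u,v,w$.

\smallskip
{\em Step 2. Assume the hypothesis of (a). For all $r,r'>0$ there are $\bar t$, $\ell$ and $\gamma_1>0$ such that every greedy walk with $w_0\le r$ and $\min(u_0,v_0)\ge\ell$ has $P_2(w_{\bar t}<-r')\ge\gamma_1$.}

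This step is needed because the greedy controls near the diagonal $w=0$ are unknown. Define
$$
\varphi_n=n+Q_a^nV-V=\sum_{t<n}Q_a^t\varphi_1,\qquad q=1+\min_xQ_xV-V.
$$
Then $0\le q\le\varphi_1\le C_1$ for a constant $C_1$, and $q=0$ outside $\Gamma$. Below, $o(1)$ refers to $\min(u_0,v_0)\to\infty$ and is uniform over walks. For each fixed $t$, $E_1q(S_t)=o(1)$.

Let $\zeta_n$ be a sum of $n$ independent copies of $\xi_a$. If $v(s)\ge0$ and $w(s)\le0$, then (\ref{fluid}) gives
$$
\varphi_n(s)\ge n+E_1\min\{u(\zeta_n)-w(s),\,v(\zeta_n)\}-2B.
$$
As $w(s)\to-\infty$, the right side tends to $n(1-I_a(1,3)/I_3^*)-2B$, and $I_a(1,3)<I_3^*$. So there are $n_1,r_1$ with $\varphi_{n_1}\ge1$ on $\{v\ge0,\,w\le-r_1\}$.

Under $P_2$, the variable $w(\xi_a)$ has non-positive mean and is not almost surely zero. Hence it is negative with positive probability, under $P_1$ as well. So, for some $n_2,r_2$,
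$$
\gamma_0=P_1\big(w(\zeta_{n_2})\le-r-r_1,\ v(\zeta_{n_2})\ge-r_2\big)>0.
$$
With $n=n_1+n_2$ we get $\varphi_n\ge Q_a^{n_2}\varphi_{n_1}\ge\gamma_0$ on $\{w\le r,\,v\ge r_2\}$.

As in (\ref{comm}), $Q_x\varphi_n(s)\ge\varphi_n(s)-q(s)$ if $x$ is greedy at $s$. Therefore $E_1\varphi_n(S_t)\ge\gamma_0-o(1)$ for each fixed $t$.

On the other hand, couple the walk after time $t$ with one that uses only $a$. The two agree for as long as ours uses $a$, and $\varphi_1=q$ wherever $a$ is greedy. Hence
$$
E_1\varphi_n(S_t)\le nC_1\,P_1(X_{t+1},\dots,X_{t+n}\text{ are not all }a)+o(1).
$$
Let $\nu$ count the controls other than $a$ in the first $\bar t=mn$ steps. Summing over $t=0,n,\dots,(m-1)n$ gives $E_1\nu\ge m\gamma_0/(nC_1)-o(1)$.

Next, $E_1(u_{\bar t}-u_0+\bar t)\ge\eta E_1\nu$, where $\eta=1-\max_{x\ne a}I_x(1,2)/I_2^*>0$. Also $E_1V(S_{\bar t})=V(S_0)-\bar t+o(1)$. Since $\min(u,v)=u-w^-$, (\ref{fluid}) yields
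$$
E_1(w_{\bar t}^--w_0^-)\ge\eta m\gamma_0/(nC_1)-2B-o(1).
$$
Choose $m$, and then $\ell$, so that the right side is at least $r'+1$. The second moment of $w_{\bar t}^--w_0^-$ is at most a constant $C_2$, uniformly over walks. By the Cauchy--Schwarz inequality, $P_1(w_{\bar t}^--w_0^->r')\ge1/C_2$. Now (F1) completes Step 2.

\smallskip
{\em Step 3. Proof of (a).} By Lemma \ref{l4} and (\ref{fluid}), it suffices to show that $\mathcal E=\{\min(u_n,v_n)\to\infty\}$ is $P_2$-null. Under $b$, the $P_2$-drift of $w$ is strictly negative. Take $\varepsilon$ smaller than the absolute values of all non-zero $P_2$-drifts of $u,v,w$ under $a$ and $b$, and take $r$ as in Step 1.

Almost surely, the walk does not stay in $\Omega_a$ from some time on. If $\kappa_2<0$, then (\ref{turn}) would drive $w$ to $-\infty$ there. So the conditional probability of staying is always at most $1/2$, and (F3) applies. In the aperiodic case only $a$ is used in $\Omega_a$. There $w$ is a non-degenerate random walk with non-positive mean, and its lower limit is $-\infty$. The same argument, with $b$ and $v$, shows that the walk does not stay in $\Omega_b$ from some time on.

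In particular, $w_n<r$ infinitely often, almost surely on $\mathcal E$. Let $K$ be the constant of Lemma \ref{l7} for $b$ and $\gamma=1/2$. Apply Step 2 with $r'=r+K$, and let
$$
\mathcal E_m=\mathcal E\cap\{\min(u_n,v_n)\ge\max(\ell,r)\text{ for all }n\ge m\}.
$$
Consider a time $n\ge m$ with $w_n<r$ and $\min(u_n,v_n)\ge\ell$. With conditional probability at least $\gamma_1/2$, we have $w_{n+\bar t}<-r-K$ and the event of Lemma \ref{l7} occurs for the walk restarted at $n+\bar t$. If $\mathcal E_m$ also occurs, induction using (\ref{turn}) keeps the walk in $\Omega_b$ forever, and this has probability zero. Hence $P_2(\mathcal E_m|\F_n)\le1-\gamma_1/2$. By (F3), each $\mathcal E_m$ is null, and so is their union $\mathcal E$.

\smallskip
{\em Step 4. Proof of (b).} We show that a greedy walk with $u_0,w_0\ge K_1$ stays in $\{\min(u,v)\ge r\}$, and so avoids $\Gamma$, with probability at least $1-\gamma$. Let $\varepsilon$ be smaller than all positive $P_2$-drifts of $u,v,w$, and take $r$ as in Step 1. By (F2) and Lemma \ref{l7}, there is $K$ such that, with probability at least $1-\gamma$, (\ref{turn}) holds for both regions and
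$$
u_t\ge u_0+\varepsilon t-K\qquad\text{for all }t.
$$
We work on this event, with $K_1=2r+2K$. Then $u_t\ge r$ for all $t$.

If the second entry of (\ref{kappa}) is positive, induction using (\ref{turn}) gives $w_t\ge w_0-K\ge r$. So the walk stays in $\Omega_a$.

If the first entry is positive, suppose that $t$ is the first time with $v_t<r$. Let $t'$ be the last time before $t$ with $w_{t'}>-r$. Then $v_{t'}\ge u_0+\varepsilon t'-K-r$, and the walk is in $\Omega_b$ strictly between $t'$ and $t$. By (\ref{turn}),
$$
v_t\ge v_{t'}+\varepsilon(t-t')-\varepsilon t-K\ge u_0-2K-r\ge r.
$$
This is a contradiction.
\end{proof}

\section{APPLICATION TO THE CONDITIONAL PROBLEMS}\label{s5}

Theorems \ref{t1} and \ref{t2} describe all solutions of Problems I and II at all levels. By Theorem \ref{t1}(c), a best procedure among the closed ones exists exactly when one of these solutions is closed.

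\begin{theorem}\label{t5}
(a) Suppose that each $i\ne1$ satisfies the hypothesis of Theorem \ref{t3}(a) or \ref{t4}(a). Then, at all levels, Problems I and II have solutions, and all their solutions are closed.

(b) Suppose that some $i$ satisfies the hypothesis of Theorem \ref{t3}(b). Then, for each of the two problems, there are arbitrarily small positive levels at which no solution is closed.

(c) Suppose that some $i$ satisfies the hypothesis of Theorem \ref{t3}(c) or \ref{t4}(c). Then Problem II has a closed solution if and only if its levels can be met with a single observation.
\end{theorem}
\begin{proof}
(a) Solutions exist and are $\lambda$-optimal for some $\lambda\ge0$, by Theorem \ref{t1}.

(b) Take $0<\varepsilon<1/k$ and a large $\Lambda$. Consider the auxiliary problem of minimizing
$$
N(\delta)+\Lambda\sum_{m\ge2}\beta_m(\delta)\quad\text{subject to}\quad\alpha_{1l}(\delta)\le\varepsilon,\quad l\ge2.
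$$
By Remark \ref{r1}, it has a solution $\delta^*$, and all its solutions are $\lambda$-optimal for some $\lambda$ with $\lambda_{ml}=\Lambda$ for $m\ge2$. By Theorem \ref{t3}(b), none of them is closed.

We check that the error probabilities of $\delta^*$ are positive and small. It accepts $H_1$ with positive $P_1$-probability. If $\lambda_{1l}=0$ for some $l\ge2$, then $G_l<G_1$ everywhere, and $H_1$ would never be accepted. So all $\lambda_{1l}>0$, and $\alpha_{1l}(\delta^*)=\varepsilon$. Every decision is therefore taken with positive probability, and by (B) all $\alpha_{ml}(\delta^*)$ are positive. For $m\ge2$, (\ref{stop}) gives
$$
\beta_m(\delta^*)=E_1[e^{S_\tau^m};\,d\ne m]\le C/\Lambda.
$$
Take the numbers $\alpha_{ml}(\delta^*)$, $m\ne l$, as the levels in Problem I. Any solution at these levels also solves the auxiliary problem, and so is not closed.

For Problem II, use instead the single constraint $\beta_1(\delta)\le\varepsilon$, and the levels $\varepsilon,\beta_2(\delta^*),\dots,\beta_k(\delta^*)$. These are positive because $H_1$ is accepted with positive probability.

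(c) If one observation suffices, that procedure is a closed solution. Conversely, let $\delta$ be a closed solution, with multipliers $(\lambda_m)$ from Theorem \ref{t1}. By Theorem \ref{t3}(c) or \ref{t4}(c), some $\lambda_m$ is zero. If another multiplier $\lambda_l$ were positive, then $G_l<G_m$ everywhere, and $H_m$ would never be accepted. Closedness would give $\beta_m(\delta)=1$, which violates the constraint. So $\lambda=0$ and $N^*=1$, that is, $\tau=1$.
\end{proof}

\begin{corollary}\label{c1}
(a) Suppose that there is only one control, or that there is an aperiodic dominant control. Denote it by $a$. Then Problem I has a closed solution at all levels if and only if
$$
I_a(i,1)\le I_a(i,j)\qquad\text{for all distinct }i,j\ne1.
$$
The same is true of Problem II.

(b) In the setting of Theorem \ref{t4}, let every $\xi_x$ have support $\mathbb R^2$. Then Problem II has a closed solution at all levels if and only if $\max(\kappa_2,\kappa_3)\le0$.
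\end{corollary}
\begin{proof}
Both parts follow from Theorem \ref{t5}. For (b), note that by (B) one observation cannot meet arbitrarily small levels.
\end{proof}

\begin{remark}
Suppose that no solution terminates under $H_i$. Then $E_i\tau\to\infty$ along every sequence of procedures that meet the constraints and have $N\to N^*$. Otherwise Lemma \ref{l2} would give a solution with $E_i\tau<\infty$.
\end{remark}

\section{EXAMPLES AND DISCUSSION}\label{s6}

\subsection{Normal Regression}

Let $Y$ be normal in $\mathbb R^p$ with mean $x\theta_i$ under $H_i$ and identity covariance. The $\theta_i$ are distinct, and $x$ ranges over finitely many non-zero numbers. Then $I_x(i,j)=x^2\|\theta_i-\theta_j\|^2/2$. If
\begin{equation}\label{nn}
\|\theta_i-\theta_1\|\le\|\theta_i-\theta_j\|\qquad\text{for all distinct }i,j\ne1,
\end{equation}
then all solutions of both problems are closed, at all levels.

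If (\ref{nn}) fails for a pair $i,j$, then $\Delta_x(i,j)>0$ for all $x$, and $\langle\theta_i-\theta_1,\theta_j-\theta_1\rangle>0$. So $\xi_x^i$ and $\xi_x^j$ both tend to infinity as $Y$ moves in the direction $x(\theta_i-\theta_1)$, and Theorem \ref{t3}(c) applies. Thus no strategy satisfies the assumptions of Theorems 8 and 9 of \cite{N}, for any positive multipliers. Moreover, Problem II has no closed solution unless one observation suffices.

The example in \cite{N} has $\theta_1=1$, $\theta_2=2$ and $x\in\{1,2\}$. Adding $\theta_3=0$ gives the first case, and adding $\theta_3=3$ gives the second.

Condition (\ref{nn}) forces the angles between the vectors $\theta_i-\theta_1$ to be at least $60^\circ$. So $k-1$ cannot exceed the kissing number of $\mathbb R^p$, and a kissing configuration attains this bound. In particular, (\ref{nn}) requires $k\le3$ on the line and $k\le7$ in the plane.

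\subsection{One-Parameter Exponential Families}

Assume (B). Suppose that under each control the response follows a one-parameter exponential family, whose natural parameter is strictly monotone in a real $\theta$. Logistic dose--response models are of this kind. If $\theta_j$ lies between $\theta_1$ and $\theta_i$, then $\Delta_x(i,j)>0$ for all $x$. If $\theta_1$ lies between $\theta_i$ and $\theta_j$, then $\Delta_x(i,j)<0$ for all $x$. So, for $k\ge3$, closed solutions exist at all levels if and only if $k=3$ and $\theta_1$ is the middle value.

\subsection{Interaction of Controls}

Let $Y$ be normal with unit variance. Let its means under $H_1,H_2,H_3$ be $(0,3,1)$ for a control $a$ and $(0,1,3)$ for a control $b$. With either control alone, no optimal procedure with positive multipliers is closed, by Theorem \ref{t3}(c). With both available, $\kappa_2=\kappa_3=-3/2$, and every optimal procedure is closed.

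Now let the means be $(0,4,1)$ for $a$ and $(0,-1,2)$ for $b$. The two entries of (\ref{kappa}) are $-4$ and $3/2$. So the second entry cannot be omitted from the criterion.

\subsection{Cases Left Open}

Theorems \ref{t1} and \ref{t2} hold for every model satisfying (A), but the termination criteria do not cover every model satisfying (B). For $k\ge4$, the models with no dominant control that meet neither drift condition of Theorem \ref{t3} remain undecided. The same is true of ties for the most informative control, and of zero drift without aperiodicity, except where a condition of Theorem \ref{t3} holds for all controls.

\end{document}
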